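# All Colors Shortest Path problem on randomly colored graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** The *All Colors Shortest Path* problem (*ACSP*) asks for a shortest walk that starts at the root of a node colored, edge weighted, undirected graph and visits every color that occurs. With $k$ colors it is hard to approximate within $\log^{2-\epsilon}k$ even on trees, under a standard complexity assumption. We show that typical colorings are much easier, on every graph. Let the graph on $n$ nodes and its weights be arbitrary, and let the nodes be colored independently, each color having probability within a constant factor of $1/k$. We give a randomized polynomial time algorithm whose approximation ratio is, with high probability,
$$O\big(\min\{\log(2+n/k),\ \log\log n\}\big).$$
In particular, the ratio is constant when the node to color ratio $n/k$ is bounded. The same guarantee holds for a coloring drawn uniformly from those that use all $k$ colors, and for the group Steiner tree and metric generalized traveling salesman problems whose groups are such random color classes.

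**Keywords** Approximation algorithm · Group Steiner tree · Generalized traveling salesman problem · Semi-random instances · Node to color ratio

## 1 Introduction

*ACSP* models an agent who must collect one item of each type from a network. Bilge et al. (2015) introduced the problem, and Akçay et al. (2018) studied it on trees. The latter proved that no constant factor approximation exists unless P = NP. In their experiments, however, simple heuristics usually came within a few percent of the optimum, and instances became easier as the node to color ratio decreased. They asked for algorithms with guaranteed ratios.

The worst case is now almost settled, with a ratio of about $\log^2 k$ on both trees and general graphs. This leaves open how hard an ordinary instance is. The hardness proofs design the network and the placement of the items together. We ask what remains of the hardness when an adversary designs the network but the items are scattered at random.

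Our contributions are as follows.

1. Suppose that the colors are independent and that each has probability within a constant factor of $1/k$ at each node. On every undirected graph, we obtain the ratio $O(\min\{\log(2+n/k),\log\log n\})$ with high probability in polynomial time (Theorem 1). The probabilities may vary from node to node and need not be known.
2. The same ratio holds with high probability for a uniformly random coloring among those that use all $k$ colors (Corollary 1). Thus it holds for almost all colorings of any given graph.
3. The linear programming (*LP*) relaxation of Akçay et al. has gap $\Omega(\log n)$ on some randomly colored trees (Proposition 1). Our guarantee therefore cannot be proved by comparison with the *LP* value.

Random colors make it easy to collect a constant fraction of the missing colors at cost $O(\mathrm{OPT})$, because a large set of nodes with missing colors shows many different ones. Repeating this step gives only $O(\log k)$. To do better, we first build a *backbone* without looking at the colors. At each of a sequence of distance scales, the backbone has one of two properties. Either it passes near all but a few of the nodes that the optimal walk passes near, or it passes near so many other nodes that few colors are far from it. In the first case the greedy steps can be charged to nearly disjoint parts of the optimal walk. In the second case they are almost free.

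Section 2 reviews earlier work, and Sect. 3 gives the model and the basic tools. Section 4 constructs the backbone, and Sect. 5 collects the colors. Section 6 proves and discusses the main results. Section 7 concludes.

## 2 Related work

Up to a factor of two, *ACSP* is the rooted Group Steiner Tree problem. Garg et al. (2000) gave the first polylogarithmic approximation. Halperin and Krauthgamer (2003) excluded the ratio $\log^{2-\epsilon}k$ on trees, unless NP has quasi-polynomial time Las Vegas algorithms. Recent preprints obtain $O(\log n\log k)$ (Hajiaghayi and Yun 2026) and $O(\log^2k)$ (Belgi and Nutov 2026) on general graphs. We know of no better earlier guarantee that covers all randomly colored graphs, or even all randomly colored trees.

If every color class has at most $f$ nodes, the ratio $O(f)$ is attainable (Slavík 1997). A linear dependence on $f$ is necessary unless P = NP, by the hitting set reduction of Akçay et al. and the hardness of hypergraph vertex cover (Dinur et al. 2005). A bound on the average class size does not help at all in the worst case, since nodes of new colors can be attached to the root at no cost. For random colors, our ratio is logarithmic in the average class size.

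Average case studies of covering usually make the entire set system random, as in Arpino et al. (2023). Carlsson et al. (2016) estimate the length of generalized traveling salesman tours through random points in the plane. Grandoni et al. (2013) draw random requests from a fixed set system. Our model keeps the network adversarial and randomizes the groups, in the spirit of the semi-random models of Blum and Spencer (1995). Kortsarz and Nutov (2019) use random groups to reduce a quota problem to a group Steiner problem. We exploit the connection in the opposite direction.

Several of our ingredients are known. The union bounds over coarse descriptions of a walk are of the kind used for $\epsilon$-nets (Haussler and Welzl 1987) and hypergraph containers (Balogh et al. 2015; Saxton and Thomason 2015). Lemma 3 uses multiplicative weights with bounded steps, as in Garg and Könemann (2007). Lemma 10 uses the spanning tree cost shares of Bird (1976), which also appear in Belgi and Nutov (2026).

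## 3 Definition and basic properties of randomly colored instances

**Definition 1** An instance of *ACSP* consists of a connected undirected graph $G(V,E)$ on $n$ nodes with nonnegative rational weights, a root $r$, a set $U\subseteq V$, and a map $color:U\to\{1,\dots,k\}$. A walk from $r$ is *feasible* if it visits every color that occurs on $U$. The least length of a feasible walk is $\mathrm{OPT}$. The *node to color ratio* is $\nu=|U|/k$.

**Definition 2** For $\varphi\ge1$, a random coloring is *$\varphi$-balanced* if the nodes of $U$ are colored independently and
$$\frac1{\varphi k}\le p_v(c):=\Pr[color(v)=c]\le\frac{\varphi}{k}\qquad\text{for all }v\in U,\ 1\le c\le k .$$

The graph, the root, $U$ and the probabilities are fixed before the colors are drawn. The algorithm receives the colored instance and knows $k$ and $\varphi$.

We write $d$ for the shortest path distance. For a node set or subgraph $X$, let $N(X,\delta)=\{v\in U:d(v,X)\le\delta\}$. In formulas, $\log x$ means $\lceil\log_2x\rceil$.

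### 3.1 Standard tools

*Quota trees.* Given nonnegative, polynomially bounded integer node prizes and a quota, one can find in deterministic polynomial time a tree through $r$ that meets the quota and costs at most $\alpha$ times the minimum. Here $\alpha\ge1$ is an absolute constant. This is the rooted $k$-MST problem (Blum et al. 1999; Garg 2005), after each unit of prize is replaced by $n+1$ pendant nodes at distance zero.

*Few sets.* Given $O(\log n)$ node sets, a shortest walk from $r$ that meets them all can be found in polynomial time. It is a shortest path on the pairs (current node, sets met so far).

*Tail bounds.* If $Z$ is a sum of independent or negatively associated $[0,1]$ variables and has mean $\mu$, then
$$\Pr[Z\le\mu/2]\le e^{-\mu/8},\qquad \Pr[Z\ge z]\le2^{-z}\quad\text{for }z\ge6\mu. \tag{3.1}$$
For fixed $X\subseteq U$, the indicators of the events "color $c$ is absent from $X$" are negatively associated (Dubhashi and Ranjan 1998). The expected number of absent colors is
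$$M(X)=\sum_{c=1}^k\prod_{v\in X}(1-p_v(c)).$$
We have $4^{-x}\le1-x\le e^{-x}$ on $[0,1/2]$. Hence, for $k\ge2\varphi$ and disjoint $X,Y\subseteq U$,
$$4^{-\varphi|Y|/k}M(X)\le M(X\cup Y)\le e^{-|Y|/(\varphi k)}M(X). \tag{3.2}$$

### 3.2 Parameters

Fix $\varphi$, which we may take to be an integer, and put
$$\eta=\frac1{24\varphi^2},\qquad \varepsilon=\frac{\eta}{24\varphi},\qquad R=\frac{2000\varphi^2}{\varepsilon}.$$
Two large integer constants are chosen next: first $C_0$, depending only on $\varphi$, and then $A$. Define
$$\ell=\big\lceil C_0\min\{1+\nu,\log n\}\big\rceil,\qquad \lambda=\log\ell,\qquad \rho_*=\max\{k\,4^{-\lceil\varphi\nu\rceil-1},\ A\log n\}.$$
Our target ratio is $O(\lambda)$. The choice of $C_0$ lets us assume that $\ell$ exceeds any given function of $\varphi$.

An event is *unlikely* if its probability is at most $2n^{-cA}$, where $c>0$ depends only on $\varphi$. We will exclude $n^{O(1)}$ unlikely events, with an exponent independent of $A$. A large $A$ then makes their union as improbable as required.

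If $k<A\log n$, we solve the instance exactly. If $\nu<\eta$, only the final stage of Sect. 5.3 is needed. Until that stage we therefore assume $k\ge A\log n$ and $\nu\ge\eta$. Then
$$\max\{k,|U|\}\le e^{\ell}\rho_*, \tag{3.3}$$
because the left side is at most both $(1+\nu)4^{\varphi\nu+2}\rho_*$ and $n/\eta$.

Let $d_0$ be the largest distance from $r$ to a nonempty color class. Visiting the nearest node of every class gives a *fallback* walk of length at most $2nd_0\le 2n\cdot\mathrm{OPT}$. So if $\mathrm{OPT}>0$, one of the positive numbers $2^id(r,v)$, with $v\in V$ and $0\le i\le\log 2n$, is a budget $B$ satisfying
$$\mathrm{OPT}\le B\le2\,\mathrm{OPT}.$$
Such a budget is called *correct*. We try all these numbers. Their list does not depend on the colors.

A *scale* is an integer $j\ge0$ for which $s_j:=k/\ell^{\,j+3}$ is at least $\rho_*$. By (3.3), the number $g$ of scales is at most $\ell/\ln\ell$, so $g\lambda\le2\ell$. For a budget $B$, define the radii
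$$\delta_j=\frac{B}{\ell^6s_j},\qquad \Delta_j=\frac{B}{\ell s_j},\qquad D=\frac B\ell .$$
Note that $\Delta_{j+1}=\ell\Delta_j$ and that $\Delta_j\le D$ at every scale.

### 3.3 Containers

**Lemma 1** *(a) For $\delta>0$, every connected subgraph $Q$ of weight at most $W$ contains a set $S\subseteq U$ with $|S|\le1+2W/\delta$ and $V(Q)\cap U\subseteq N(S,\delta)$.*

*(b) For $t\ge\rho_*$, the set $U$ has at most $e^{2\ell t}$ subsets of size at most $t$.*

*Proof* For (a), traverse $Q$ by a walk of length at most $2W$ and cut it into half-open intervals of length $\delta$. Take one node of $U$ from each interval that has one. For (b), the number of subsets is at most $e^{\ell t}(1+e^{-\ell})^{|U|}\le e^{\ell t+\rho_*}$, by (3.3). □

Let $\mathcal K_j$ be the family of sets $N(S,\delta_j)$ with $S\subseteq U$ and $|S|\le3\ell^6s_j$. We call them *containers*. For each budget this family is independent of the colors, and
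$$|\mathcal K_j|\le\exp(6\ell^7s_j). \tag{3.4}$$

Fix an optimal walk $\Pi$ and a correct budget as functions of the coloring. By Lemma 1(a), for every scale $j$ we can fix $K_j\in\mathcal K_j$ with
$$V(\Pi)\cap U\subseteq K_j\subseteq N(\Pi,\delta_j).$$

**Lemma 2** *Outside unlikely events, every scale $j$ satisfies $|U\setminus K_j|<k$ or $M(K_j)\le\ell^8s_j$.*

*Proof* Fix a budget, a scale, and $K\in\mathcal K_j$ with $|U\setminus K|\ge k$ and $M(K)>\ell^8s_j$. Except with probability $e^{-M(K)/8}$, at least $M(K)/2$ colors are absent from $K$. Given such a coloring of $K$, the probability that none of these colors occurs on $U\setminus K$ is at most
$$\Big(1-\frac{M(K)}{2\varphi k}\Big)^k\le e^{-M(K)/(2\varphi)}.$$
Thus $K$ contains every occurring color with probability at most $2\exp(-\ell^8s_j/(8\varphi))$. By (3.4), it is unlikely that any such $K$ does. But $K_j$ contains every occurring color. □

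## 4 Construction of the backbone

The backbone is a connected subgraph grown from $r$ in $O(\lambda)$ rounds, each of cost $O(B)$. We first describe the subroutine used in a round.

### 4.1 Meeting several quotas at once

**Lemma 3** *Let $T$ be a connected subgraph containing $r$. Let at most $g$ sets $X_i\subseteq N(T,D)$ be given, with integer quotas $q_i\ge\lambda$. Suppose that some tree through $r$ of weight at most $W$ contains at least $q_i$ nodes of every $X_i$. Then in polynomial time we can extend $T$, at cost at most $80\alpha W+g\lambda D$, to a connected subgraph containing at least $q_i/2$ nodes of every $X_i$.*

*Proof* We maintain a set of collected nodes, initially empty. Let $n_i$ of them lie in $X_i$, and call $i$ *open* if $n_i<q_i/2$. While some index is open, put
$$y_i=\Big(1-\frac{\lambda}{2q_i}\Big)^{n_i},\qquad \Phi=\sum_{i\text{ open}}y_i .$$
Give each uncollected node $v$ the prize $\pi(v)=\sum y_i/q_i$, summed over the open $i$ with $v\in X_i$. Collected nodes have prize zero.

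The assumed tree has prize at least $\Phi/2$. Round the prizes down to multiples of $\Phi/(4n)$ and apply the quota tree algorithm. This gives a tree of weight at most $\alpha W$ and prize at least $\Phi/4$. List its nodes of positive prize in depth-first order. The distances between consecutive nodes sum to at most $2\alpha W$, and the list contains at least $q_i/4$ nodes of some open $X_i$.

Cut the list into segments, ending a segment as soon as it holds $\lceil q_i/\lambda\rceil$ nodes of some open $X_i$. At least one segment is completed, since $q_i\ge\lambda\ge8$. Append any remainder to the last completed segment. Every segment now has at most $4q_i/\lambda$ nodes of each open $X_i$, and at least $q_i/\lambda$ nodes of some open $X_i$.

By averaging, some segment $Z$ has length at most $8\alpha W\pi(Z)/\Phi$. Collect $Z$, buy shortest paths between its consecutive nodes, and join it to $T$ at cost at most $D$. Repeat until no index is open. There are at most $g\lambda$ iterations.

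It remains to bound the sum of $\pi(Z)/\Phi$. Since $1-e^{-u}\ge u/3$ on $[0,2]$, an iteration decreases $\Phi$ by at least $\lambda\pi(Z)/6$. Initially $\Phi\le g\le e^\lambda$, and $\Phi\ge e^{-\lambda/2}$ as long as an index is open. So the sum over all iterations but the last is at most $(6/\lambda)(3\lambda/2)=9$. The last iteration contributes at most $4/\lambda\le1$. □

### 4.2 The rounds

There are $2R\lambda$ rounds, each with a *magnitude* $m$. The magnitudes
$$2^\lambda\varepsilon k,\quad 2^{\lambda-1}\varepsilon k,\quad\dots,\quad 2\varepsilon k$$
are used in this order, for $R$ rounds each. They are followed by $R\lambda$ rounds of magnitude $\varepsilon k$.

A *guess* consists of a budget and of a label *idle*, *near* or *far* for each pair of a round and a scale. There are at most $3^{2R\lambda g}\le3^{4R\ell}=n^{O(1)}$ labelings, so we can try every guess.

For every round and scale $j$, we *mark* each node of $U$ independently with probability $\ell^{-j}$. The marks are drawn once and shared by all guesses.

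Consider a round of magnitude $m$ that starts with the subgraph $T$. A scale is *served* if it is labeled near or is the smallest scale labeled far. For a served scale $j$, put
$$Z_j=\begin{cases}N(T,D)\setminus N(T,\Delta_j)&\text{if $j$ is near,}\\ U\setminus N(T,D)&\text{if $j$ is far.}\end{cases}$$
Let $X_j$ be the set of nodes of $Z_j$ marked for $j$ in this round, and let $q_j=\lceil\ell^{-j}m/4\rceil$. We have
$$\varepsilon\ell^3s_j\le\ell^{-j}m\le2\ell^4s_j, \tag{4.1}$$
so $q_j\ge\lambda$.

The round applies Lemma 3, with $W=2B$, to the near scales. If a far scale $j$ is served, it also buys a quota tree containing $q_j$ nodes of $X_j$. We discard the guess if a subroutine fails or if the round costs more than $164\alpha B$.

The subgraph $H$ obtained after the last round is the backbone. Its weight is at most $C_1\lambda B$, where $C_1=328\alpha R$. For every fixed guess, $H$ is independent of the coloring.

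The *correct guess* uses the correct budget and the following labels, defined round by round. Scale $j$ is idle if $|K_j\setminus N(T,\Delta_j)|<m$. Otherwise it is far if $|K_j\setminus N(T,D)|\ge m/2$, and near if not.

**Lemma 4** *Outside unlikely events, the correct guess is not discarded. Moreover, each of its rounds, of magnitude $m$, adds at least $m/50$ nodes to $N(T,\Delta_j)$ for every scale $j$ that is not idle in that round.*

*Proof* Condition on the coloring and on the marks of earlier rounds. This fixes $T$, the labels and the sets $K_j$ and $Z_j$. The marks of the current round remain independent.

For every served $j$ we have $|K_j\cap Z_j|\ge m/2$. By (3.1) and (4.1), it is unlikely that $|K_j\cap X_j|<q_j$. Joining $q_j$ nodes of $K_j\cap X_j$ to $\Pi$ costs at most $q_j\delta_j\le2B/\ell^2$. Hence one tree through $r$ of weight at most $2B$ meets the quotas of all served scales. The round therefore costs at most
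$$160\alpha B+g\lambda D+2\alpha B\le164\alpha B.$$
The resulting subgraph $T'$ contains at least $\ell^{-j}m/8$ nodes of $X_j$ for every served $j$.

We now pass from marked nodes to all nodes. Fix a served $j$ and a set $S\subseteq U$ with
$$|S|\le3C_1\lambda\ell s_j\qquad\text{and}\qquad|N(S,\Delta_j)\cap Z_j|<m/50 .$$
By (3.1) and (4.1), the probability that $N(S,\Delta_j)$ contains at least $\ell^{-j}m/8$ nodes of $X_j$ is at most $2^{-\varepsilon\ell^3s_j/8}$. By Lemma 1(b), there are at most $\exp(6C_1\lambda\ell^2s_j)$ choices of $S$. Since $\ell/\lambda$ is large, it is unlikely that this happens for any of them.

Apply Lemma 1(a) to $T'$ with radius $\Delta_j$. The resulting set $S$ satisfies the size bound, and $N(S,\Delta_j)$ contains all nodes of $X_j$ in $T'$. It follows that $N(T',\Delta_j)$ contains at least $m/50$ nodes of $Z_j$. None of these lies in $N(T,\Delta_j)$.

Finally, let $i$ be any far scale and $j\le i$ the served far scale. The $m/50$ nodes just found lie within $\Delta_j\le\Delta_i$ of $T'$, and farther than $D\ge\Delta_i$ from $T$. So they count for $i$ as well. □

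### 4.3 The two outcomes at a scale

Call a scale $j$

- *shadowed* if $|K_j\setminus N(H,\Delta_j)|<\varepsilon k$;
- *saturated* if $M(N(H,\Delta_j))\le s_j/\ell^2$.

**Lemma 5** *For the correct guess, outside unlikely events, every scale is shadowed or saturated.*

*Proof* Suppose that $j$ is not shadowed. The set $K_j\setminus N(T,\Delta_j)$ only shrinks, so $j$ is not idle in any round of magnitude $\varepsilon k$.

If $j$ is never idle, the first $R$ rounds give $|N(H,\Delta_j)|\ge R\ell\varepsilon k/50=40\varphi^2\ell k$. By (3.2) and (3.3),
$$M(N(H,\Delta_j))\le ke^{-40\ell}\le s_j/\ell^2.$$

Otherwise, consider the last round in which $j$ is idle. Let $m$ be its magnitude, and let $X=N(T,\Delta_j)$ at its start. Then $|K_j\setminus X|<m$. The later rounds include $R$ rounds of magnitude $m/2$, and they include the last $R\lambda$ rounds. By Lemma 4, the set $Y=N(H,\Delta_j)\setminus X$ satisfies
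$$|Y|\ge\frac R{50}\max\{m/2,\ \lambda\varepsilon k\}\ge10\varphi^2(m+\lambda k).$$
In particular, $|U\setminus K_j|\ge|Y|-m\ge k$, so Lemma 2 gives $M(K_j)\le\ell^8s_j$. Both sides of (3.2) now apply:
$$M(X\cup Y)\le e^{-10\varphi(m/k+\lambda)}M(X)\le e^{-10\varphi(m/k+\lambda)}\,4^{\varphi m/k}M(X\cup K_j)\le e^{-10\lambda}\ell^8s_j\le\frac{s_j}{\ell^2}.$$
Thus $j$ is saturated. □

## 5 Collecting the colors

The correct guess depends on the coloring. To deal with this, every probability estimate in this section is made for an arbitrary fixed guess and fixed marks, so that $H$ is fixed. We exclude the resulting unlikely events for all $n^{O(1)}$ guesses, and only then specialize to the correct one.

### 5.1 Revealing the colors gradually

We maintain a set $P$ of *pending* colors, initially $\{1,\dots,k\}$, and write $\rho=|P|$. A node is *live* if its color is pending. To *probe* a live node is to remove its color from $P$. Only probes remove colors, even if a purchased path happens to meet others.

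The *history* records the probes, the removed colors and their classes. Each node to be probed will be chosen as a function of the history. By induction on the probes, the colors of the live nodes are then independent given the history, and $v$ has the distribution $p_v$ conditioned on $P$. In particular, each color has conditional probability at most $\varphi^2/\rho$.

In a list of nodes, a *repeat* is a node with the same color as an earlier one.

**Lemma 6** *Let the history determine a list of at most $\eta\rho$ live nodes, with weights in $[0,1]$ of total $b$. The repeats have total weight less than $b/4$, except with conditional probability at most $2^{-b/4}$.*

*Proof* Given the colors of its predecessors, each node is a repeat with probability at most $\eta\varphi^2=1/24$. The repeat indicators are thus dominated by independent ones of mean $1/24$, and (3.1) applies. □

The next lemma shows that probing cannot concentrate the live nodes in a small fixed set.

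**Lemma 7** *Fix $F\subseteq U$ with $|F|\le\varepsilon k$ and an integer $\rho\ge1$. The probability that the process reaches $|P|=\rho$ with at least $\eta\rho/4$ live nodes in $F$ is at most $2^{-\eta\rho/4}$.*

*Proof* For a fixed $Z\subseteq F$, consider
$$\Psi=\prod_{v\in Z}\frac{\mathbf 1[v\text{ is live}]}{p_v(P)},$$
stopped when $|P|=\rho$ or when probing ends. Initially $\Psi=1$. Probing a node of $Z$ makes $\Psi$ zero. If a node outside $Z$ is probed and has color $c$, then each live $v\in Z$ stays live independently with probability $p_v(P\setminus\{c\})/p_v(P)$. Hence $\Psi$ is a nonnegative supermartingale.

When $|P|=\rho$, we have $p_v(P)\le\varphi\rho/k$. By Markov's inequality, the process reaches that moment with all of $Z$ live with probability at most $(\varphi\rho/k)^{|Z|}$. Summing over the sets $Z$ of size $z=\lceil\eta\rho/4\rceil$ gives at most $(e\varepsilon\varphi\rho/z)^z\le2^{-z}$. □

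### 5.2 The greedy stage

The following *step* is repeated while $\rho\ge A\log n$ and at least $\eta\rho$ nodes are live. Put $q=\lceil\eta\rho/4\rceil$. Treating the edges of $H$ as free, buy a quota tree containing $q$ live nodes. Probe $q$ such nodes in a fixed order, skipping those that have ceased to be live. The tree and the nodes are chosen using only the graph, $H$ and the set of live nodes.

We charge the steps to parts of $\Pi$ according to their distance from $H$. Parametrize $\Pi$ by length. Let $f(x)$ be the distance to $H$ when $x$ is the position of a node, and interpolate linearly in between. Then $f$ is 1-Lipschitz. For $0<a<b\le\infty$, let $\mu(a,b)$ be the measure of $\{x:a<f(x)\le b\}$.

**Lemma 8** *Any $q$ nodes of $\Pi$ within distance $b$ of $H$ can be connected to $H$ at cost at most $2aq+2\mu(a,2b)$.*

*Proof* Connect the nodes within distance $2a$ of $H$ directly. Let the others be $v_1,v_2,\dots$, first visited at positions $x_1\le x_2\le\cdots$. Put $v_0=r$, $x_0=0$ and
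$$h_i=\min\{f(x_i)/2,\ x_i-x_{i-1}\}.$$
Node $v_i$ can be joined to $H$ or to $v_{i-1}$ at cost at most $2h_i$. The intervals $(x_i-h_i,x_i]$ are disjoint. On the $i$th interval, $f$ lies between $f(x_i)/2>a$ and $3f(x_i)/2\le2b$. Hence $\sum_ih_i\le\mu(a,2b)$. □

**Lemma 9** *For the correct guess, outside unlikely events, the greedy stage costs $O(\lambda B)$.*

*Proof* We first establish four properties for every guess.

(i) *At the start of each step, $\rho\ge\rho_*$.* If $\rho_*=A\log n$, this is the loop condition. Otherwise $M(U)\ge k4^{-\varphi\nu}\ge2\rho_*$, so it is unlikely that fewer than $\rho_*$ colors are absent from $U$. Absent colors remain pending forever.

(ii) *At the start of each step, at least $\eta\rho/2$ pending colors occur, and the step removes at least $\eta\rho/8$ colors.* Apply Lemma 6 with unit weights, first to $\lfloor\eta\rho\rfloor$ live nodes and then to the $q$ chosen nodes.

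(iii) *If $j$ is saturated, fewer than $\frac12\max\{s_j/\ell,\rho_*\}$ colors are absent from $N(H,\Delta_j)$.* This follows from (3.1).

(iv) *Let $i$ be a scale, and let $K\in\mathcal K_i$ satisfy $|K\setminus N(H,\Delta_i)|<\varepsilon k$. Whenever $\rho\ge\ell^8s_i$, fewer than $\eta\rho/4$ nodes of $K\setminus N(H,\Delta_i)$ are live.* For fixed $i$ and $\rho$, Lemma 7 and (3.4) bound the probability of a violation by $\exp(6\ell^7s_i)\,2^{-\eta\rho/4}\le2^{-\eta\rho/8}$.

Now take the correct guess. By (i), (ii) and (3.3), there are $O(\ell)$ steps. By (ii), every $O(\lambda)$ steps divide $\rho$ by at least $\ell$, and $\Pi$ contains at least $\eta\rho/2$ live nodes at the start of each step.

There are $O(\lambda)$ steps with $\rho>k/\ell^3$. Each costs at most $\alpha B$, by comparison with $\Pi$. By (i), every other step *belongs* to a scale $j$, namely the one with $s_j/\ell<\rho\le s_j$. Each scale has $O(\lambda)$ steps.

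Suppose that $j$ is saturated. By (iii), at least $\rho/2\ge q$ pending colors appear in $N(H,\Delta_j)$. The step then costs at most $\alpha q\Delta_j\le\alpha B/\ell$.

Otherwise $j$ is shadowed, by Lemma 5. Let $j^+$ be the least shadowed scale with $j^+\ge j+9$. If it exists, then $\rho>s_j/\ell\ge\ell^8s_{j^+}$, so (iv) applies to $K_{j^+}$. This container includes all colored nodes of $\Pi$. Hence at least $q$ live nodes of $\Pi$ lie within $\Delta_{j^+}$ of $H$. If $j^+$ does not exist, the same statement holds with $\Delta_{j^+}:=\infty$. By Lemma 8 with $a=\Delta_j$, the step costs at most
$$\alpha\big(2B/\ell+2\mu(\Delta_j,2\Delta_{j^+})\big).$$

List the shadowed scales as $j_1<j_2<\cdots$. If $j_{i+10}$ exists, then $j_i^+\le j_{i+9}$, and so $2\Delta_{j_i^+}\le\Delta_{j_{i+10}}$. Every number therefore lies in at most ten of the intervals $(\Delta_j,2\Delta_{j^+}]$, which gives
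$$\sum_{j\text{ shadowed}}\mu(\Delta_j,2\Delta_{j^+})\le10B .$$
The total cost is $O(\lambda)\cdot B+O(\ell)\cdot B/\ell+O(\lambda)\cdot10B=O(\lambda B)$. □

### 5.3 The final stage

When the greedy stage ends, either $\rho<A\log n$ or fewer than $\eta\rho$ nodes are live. If $\nu<\eta$, the latter holds from the start, and a guess is just a budget.

**Lemma 10** *There is a polynomial time procedure that, for the correct guess and outside unlikely events, connects all occurring pending colors to $r$ at cost at most $(A+1)B$.*

*Proof* If $\rho<A\log n$, we solve the remaining instance exactly, at cost at most $B$.

Otherwise, compute a minimum spanning tree of the live nodes together with $r$ in the metric $d$, and root it at $r$. Let $e_v$ be the length of the edge from $v$ to its parent, with $e_r=0$. Put
$$\tau=B/\log n,\qquad b_v=\min\{1,e_v/\tau\},\qquad b=\sum_vb_v.$$
Discard the guess if $b\ge A\log n$.

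We claim that the correct guess is not discarded. Let $Z$ be the set of live nodes on $\Pi$. Deleting their parent edges leaves components that each contain exactly one node of $Z\cup\{r\}$. The walk $\Pi$, shortcut to these nodes, reconnects the components. Minimality of the spanning tree gives
$$\sum_{v\in Z}e_v\le B. \tag{5.1}$$

List the live nodes by nondecreasing $b_v$. By Lemma 6, it is unlikely that $b\ge A\log n$ and the repeats weigh at least $b/4$. So if $b\ge A\log n$, the lightest nodes of the occurring pending colors, one per color, together weigh more than $3b/4$. The set $Z$ contains a node of each of these colors. Hence $\sum_{v\in Z}e_v\ge3\tau b/4>B$, which contradicts (5.1).

When $b<A\log n$, delete the tree edges longer than $\tau$. The remaining forest weighs at most $\tau b\le AB$ and has at most $A\log n$ components. For every set of components that contains all occurring pending colors, compute a shortest walk from $r$ meeting each of them. Buy the best such walk together with its set of components. The components met by $\Pi$ are one of the candidates, so this walk has length at most $B$. □

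## 6 Approximation ratio

### 6.1 The main theorem

The complete algorithm is shown in Fig. 1.

```
input:  an ACSP instance with k ≥ A log n
output: a feasible walk
 1: best ← the fallback walk
 2: draw the marks
 3: for each guess do              (skip to the next guess if it is discarded)
 4:     build the backbone H                                     (Sect. 4.2)
 5:     P ← {1, ..., k}
 6:     while |P| ≥ A log n and at least η|P| nodes are live do
 7:         connect ⌈η|P|/4⌉ live nodes to H and probe them      (Sect. 5.2)
 8:     end while
 9:     connect the remaining colors                             (Sect. 5.3)
10:     traverse a spanning tree of all purchases and update best
11: end for
12: return best
```

**Fig. 1** The algorithm for randomly colored graphs

**Theorem 1** *For all constants $\varphi\ge1$ and $a\ge1$, there is a randomized polynomial time algorithm for ACSP that always returns a feasible walk and has the following guarantee. For every undirected graph, root and set $U$, and every $\varphi$-balanced random coloring, the walk has length*
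$$O\big(\min\{\log(2+\nu),\ \log\log n\}\big)\cdot\mathrm{OPT}$$
*with probability at least $1-n^{-a}$ over the coloring and the algorithm's coins. The expected approximation ratio obeys the same bound. The hidden constant and the degree of the polynomial depend only on $\varphi$ and $a$.*

*Proof* There are polynomially many guesses. Each takes polynomial time, since every greedy step removes an occurring color. For any guess that is not discarded, the purchases form a connected subgraph containing $r$ and every occurring color. Traversing a spanning tree gives a feasible walk of at most twice its weight.

We excluded $n^{O(1)}$ unlikely events, with an exponent independent of $A$. Choose $A$ so that their union has probability at most $n^{-a}$. Outside this union, Lemmas 4, 9 and 10 show that the correct guess is not discarded and costs at most
$$C_1\lambda B+O(\lambda B)+(A+1)B=O(\lambda)\cdot\mathrm{OPT}.$$
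By definition, $\lambda=O(\min\{\log(2+\nu),\log\log n\})$. The fallback walk always has ratio at most $2n$, so the excluded events add at most 2 to the expected ratio. □

The optima of *ACSP*, of the rooted group Steiner tree problem and of the closed tour version are within a factor of two of one another. Theorem 1 therefore holds for all three. The unrooted versions follow by trying every root and increasing $a$ by one.

### 6.2 Colorings that use every color

**Corollary 1** *Let $U=V$ and $1\le k\le n$. For every undirected graph, the guarantee of Theorem 1, with $\nu=n/k$, also holds for a coloring drawn uniformly from those that use all $k$ colors.*

*Proof* The case $k=1$ is trivial. Otherwise we find a number $k'\ge k$ such that independent uniform colors from $\{1,\dots,k'\}$ produce exactly $k$ distinct colors with probability at least $1/n$.

The probability of exactly $i$ distinct colors is
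$$Q_i=S(n,i)\,k'(k'-1)\cdots(k'-i+1)/(k')^n,$$
where $S(n,i)$ is a Stirling number of the second kind. These numbers are log-concave in $i$, since their generating polynomial has only real roots (Harper 1967). Hence the numbers $t_i=i+S(n,i)/S(n,i+1)$, with $t_n=\infty$, satisfy $t_{i+1}\ge t_i+1$. For $i\le k'$, we have $Q_{i+1}\ge Q_i$ if $k'\ge t_i$, and $Q_{i+1}\le Q_i$ if $k'\le t_i$.

Take $k'=\lceil t_{k-1}\rceil$, which is computable in polynomial time. Then $k'\ge k$ and $t_{k-1}\le k'\le t_k$. So $Q_k$ is the largest of the $Q_i$, and $Q_k\ge1/n$.

Rename the given colors by a uniformly random injection into $\{1,\dots,k'\}$. The result is an independent uniform coloring conditioned on showing exactly $k$ colors. Apply Theorem 1 with $a+1$ in place of $a$. The conditioning multiplies the failure probability by at most $n$, and $n/k'\le n/k$. □

### 6.3 Discussion

The usual random set cover construction shows that random colors do not repair the *LP* relaxation.

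**Proposition 1** *There are trees on which, for independent uniform colors and with probability $1-o(1)$, the LP relaxation of Akçay et al. (2018) has value at most 4, while $\mathrm{OPT}=\Omega(\log n)$.*

*Proof* Join the root by unit edges to the centers of $k$ stars, each with $k$ leaves at distance zero. A given color appears among the leaves of a given star with probability at least $1-1/e$. So with probability $1-o(1)$, every color appears in at least $k/2$ stars. Assign $2/k$ to both directions of every tree edge, and assign 1 to the auxiliary arcs from the source to the root and from the root to the sink. This is a feasible *LP* solution of value 4.

Let $t=\lfloor(\log_2k)/4\rfloor$. The root and any $t$ stars form a set $X$ of at most $(t+1)k$ nodes, so $M(X)\ge\sqrt k/4$ by (3.2). By (3.1), some such set contains all colors with probability at most $k^te^{-\sqrt k/32}=o(1)$. Otherwise $\mathrm{OPT}>t$. □

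The lower bound on the probabilities in Definition 2 cannot be dropped. Take any instance with $k$ colors and add $k$ dummy colors. Make each colored node $v$ uncolored, and give it $kn$ pendant nodes at distance zero, each colored uniformly from the former color of $v$ and the dummies. No probability exceeds twice the uniform one. With high probability, each cluster shows all its $k+1$ possible colors, and the new instance is equivalent to the original one.

## 7 Conclusion

On every undirected graph, independent and nearly uniform colors allow *ACSP* to be approximated within $O(\log\log n)$ with high probability, far below its worst case threshold. The ratio is also at most logarithmic in the node to color ratio. This gives a rigorous sense in which that ratio limits the difficulty of typical instances, in line with the experiments of Akçay et al. (2018).

The running time is a polynomial of large degree, and we make no claim of practical efficiency. We also do not prove that the ratio is optimal. The main open question is whether a constant ratio is attainable for all values of $n/k$, even on trees. Another is whether the $O(\log\log n)$ bound extends to colors of very different frequencies.
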